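# How Far Can the Condorcet Winner Fall? Order-Tight Bounds for Linear and Polynomial Reward Models Below Interpolation

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bradley–Terry reward model fitted to majority labels ranks the Condorcet winner first if it can interpolate arbitrary scores on the $n$ responses to a prompt. We determine how much of this guarantee survives with less capacity. The setting is one prompt, complete profiles without majority ties, any positive quadratic penalty on scores, and a $p$-dimensional linear space of centered scores. For the best such space, the number of rivals that the Condorcet winner is guaranteed to strictly outscore is
$$\Theta\Big(\min\{p,\,n-p\}+\frac{n}{n-p}\Big).$$
This is not monotone in capacity. It rises to about $n/2$ at $p=n/2$, falls to order $\sqrt n$ at $p=n-\sqrt n$, and then rises again. For large $n$, every non-interpolating space admits a profile on which a constant fraction of the responses score at least as high as the first choice of every voter. Interpolation is then necessary, as well as sufficient, for majority consistency and for Condorcet consistency. For generic features in two or more dimensions, the Condorcet failures occur with linear voters, at every polynomial degree below the interpolation degree.

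## 1 Introduction

Reinforcement Learning from Human Feedback (RLHF) turns pairwise judgments into a reward, usually by fitting the Bradley–Terry (BT) model. When labelers disagree, this fit is a voting rule. It can be tested against Pareto optimality (PO), majority consistency (MC), pairwise majority consistency (PMC), and Condorcet consistency (CC).

Anonymous (2026) gives a recipe that passes all four tests on complete profiles without majority ties. Each pair receives its majority label, and the model must be able to interpolate arbitrary scores on the $n$ candidates. This takes $n-1$ linear dimensions, or polynomials of an interpolation degree $k_*$. Below that threshold, the same paper shows that added capacity can only bring the fit closer to its target in Bregman divergence. It also observes that a quadratic reward can already put any candidate first.

One might therefore expect MC and CC, which concern only the top position, to need much less than interpolation. Failing that, one might expect the winner's position to improve steadily with capacity. We ask:

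*What can a model with $p<n-1$ dimensions guarantee to the Condorcet winner?*

Let $B_\lambda(n,p)$ be the number of rivals that the winner is guaranteed to strictly outscore, when the features are chosen as well as possible and the score penalty is $\lambda>0$. Table 1 shows that both expectations are wrong in the worst case.

**Table 1:** The best guarantee of majority-label BT on a $p$-dimensional score space, with $g=n-p$ and $n\to\infty$. The estimates are uniform in $\lambda>0$, and $c>0$ is absolute.

| Capacity | $B_\lambda(n,p)$ | Source |
|---|---|---|
| $1\ll p\le n/2$ | $(1+o(1))\,p$ | Theorem 3.1 |
| $\sqrt n\ll g\le n/2$ | $(1+o(1))\,g$ | Theorem 3.1 |
| $2\le g=O(\sqrt n)$ | $\Theta(n/g)$, and at most $(1-c)n$ | Theorems 3.1, 3.2 |
| $g=1$ (interpolation) | $n-1$ | Anonymous (2026) |

**Main technical result: a second collapse near interpolation.** A well-chosen model with half the dimensions keeps the winner above about half of its rivals. No model that lacks only about $\sqrt n$ dimensions can guarantee more than $O(\sqrt n)$ of them. The reason is that the fit ignores voting scores along the missing directions. Some missing direction is concentrated on $O(n/g)$ candidates, and the winner's lead can be hidden along it. The remaining comparisons can then use the model's capacity to lift almost $p$ rivals above the winner.

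**The interpolation threshold cannot be lowered.** For large $n$, each of the four axioms separately forces this estimator to interpolate (Corollary 3.3). The candidate set is arbitrary and is fixed in advance. Only the profile is adversarial.

### 1.1 Related Work

Unrestricted BT fitting implements the Borda count (Siththaranjan et al., 2024). Ge et al. (2024) show that linear rewards fitted by convex losses can violate PO and PMC. They also show that unpenalized majority-label fitting returns the majority ranking when that ranking exists and is feasible. Hollender & Kraiczy (2026) extend the PO failure to polynomials of any fixed degree and to one-hidden-layer networks with bounded parameters. These counterexamples cover more losses than ours, but they use a candidate set designed to reverse one comparison. Our impossibility bounds apply to every score space and measure how far the winner falls.

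Closest to our work, Anonymous (2026) proves that interpolation suffices and gives small counterexamples below it. We use that paper's estimator. Nasipuri et al. (2026) restore the axioms by adding a slack variable for every candidate. The shape of Table 1 recalls double descent (Belkin et al., 2019), and Zhang (2026) locates such a peak for BT regression. That peak is in the unregularized test loss and occurs at interpolation. Ours concerns ranks on the training candidates, occurs before interpolation, and persists for every penalty.

The proofs use results of McGarvey (1953), Moon (1963), and Ball (1993). The rounding step follows standard ideas (Beck & Fiala, 1981; Raghavan & Thompson, 1987), and the sampling argument in Appendix B.2 is in the style of Clarkson & Shor (1989).

## 2 Preliminaries

**Profiles and axioms.** The candidates are $1,\dots,n$, with $n\ge2$. Each voter submits a strict ranking. We consider profiles without pairwise majority ties, so the majority relation is a *tournament*. A *Condorcet winner* beats every rival in it. The axioms require the following of the fitted reward.

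- **PO:** a candidate that every voter prefers to another has the strictly higher reward.
- **MC:** a candidate ranked first by a strict majority has the unique highest reward.
- **PMC:** if the tournament is transitive, the reward induces it.
- **CC:** a Condorcet winner has the unique highest reward.

**Reward modeling.** *Balanced weights* are numbers $q_{ij}\in[0,1]$ with $q_{ij}+q_{ji}=1$. For $\lambda>0$, let
$$F_{q,\lambda}(r)=\sum_{i\ne j}q_{ij}\log\big(1+e^{r_j-r_i}\big)+\frac\lambda2\|r\|_2^2 .$$
Standard BT takes $q_{ij}$ to be the fraction of voters who prefer $i$ to $j$. The *Copeland loss* takes $q_{ij}=1$ if $i$ beats $j$ in the tournament, and $q_{ij}=0$ otherwise.

**Feasible score spaces.** Let $\mathcal H=\mathbf 1^\perp$, with orthogonal projection $H$. A model that is linear in its parameters confines the centered rewards to a subspace $\mathcal S\subseteq\mathcal H$. The estimator $r^{\mathcal S}$ is the unique minimizer of $F_{q,\lambda}$ on $\mathcal S$. Throughout,
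$$p=\dim\mathcal S,\qquad g=n-p.$$
The model *interpolates* if $\mathcal S=\mathcal H$, that is, if $g=1$.

**Definition 2.1 (Condorcet guarantee).** Under the Copeland loss, $B_\lambda(\mathcal S)$ is the minimum of $|\{j:r^{\mathcal S}_j<r^{\mathcal S}_i\}|$ over all candidates $i$ and all tournaments with Condorcet winner $i$. We set $B_\lambda(n,p)=\max_{\dim\mathcal S=p}B_\lambda(\mathcal S)$.

Reward ties count against the winner, as they do in the axioms. Every tournament is the majority relation of a profile (McGarvey, 1953), so CC is the statement $B_\lambda(\mathcal S)=n-1$. We may also apply McGarvey's theorem to the rivals alone and put $i$ at the top of every ballot. Hence the minimum is attained on a profile in which *every voter ranks $i$ first*.

## 3 Linear Reward Models

Every subspace of $\mathcal H$ is the score space of a linear model with suitable features. The next theorem therefore bounds what any choice of features can achieve.

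**Theorem 3.1 (Capacity law).** *For every $\varepsilon>0$ there is a constant $C(\varepsilon)$ such that, for all $n\ge2$, $1\le p\le n-1$, and $\lambda>0$,*
$$B_\lambda(n,p)\le(1+\varepsilon)\min\{p,g\}+C(\varepsilon)\,\frac ng .$$
*Conversely,*
$$B_\lambda(n,p)\ge\begin{cases}p,&p<n/2,\\ g+\lfloor n/g\rfloor-2,&p\ge n/2.\end{cases}$$
*In particular, $B_\lambda(n,p)=\Theta(\min\{p,g\}+n/g)$ with absolute constants.*

A large score space may contain a smaller one with a better guarantee. This does not help, because the estimator minimizes its loss over the whole space.

For bounded $g$, Theorem 3.1 leaves open whether the winner stays near the top. It does not.

**Theorem 3.2 (A jump at interpolation).** *There are absolute constants $c>0$ and $n_0$ with the following property. For all $n\ge n_0$, $\lambda>0$, and $\mathcal S\ne\mathcal H$, there is a profile without majority ties in which every voter ranks the same candidate first, and the Copeland loss gives at least $cn$ rivals a reward at least as high as that candidate's.*

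When exactly one dimension is missing, the winner can lose the unique top position at every $n$.

**Proposition 3.1 (One missing dimension).** *Let $n\ge2$ and $\dim\mathcal S=n-2$. There is a single-voter profile whose first choice fails to receive the unique highest reward for every $\lambda>0$.*

**Corollary 3.3 (Interpolation is necessary).** *Let $\lambda>0$, and let $n\le4$ or $n\ge n_0$. Fix any one of PO, MC, PMC, and CC. The Copeland loss on $\mathcal S$ satisfies it on all complete profiles without majority ties if and only if $\mathcal S=\mathcal H$.*

For PO and PMC, necessity is elementary and holds for every $n$, because a proper subspace omits some ranking. No such argument is available for MC and CC. Features at the vertices of a convex polygon allow any candidate to be ranked first with $p=2$.

**Standard labels.** The upper bounds also hold for standard BT, again with a unanimous first choice (Appendix B.5).

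## 4 Polynomial Reward Models

Fix distinct features $\phi_1,\dots,\phi_n\in\mathbb R^d$. Let $\mathcal S_k$ consist of the centered evaluations of polynomials of degree at most $k$, and let $k_*$ be the least $k$ with $\mathcal S_k=\mathcal H$. For $n\ge n_0$, Corollary 3.3 shows that $k_*$ is the exact threshold for each axiom on every such candidate set.

The Condorcet failures do not need voters who are more complex than the model. Call a voter *linear* if she ranks the candidates by $\langle\theta,\phi_i\rangle$ for some $\theta$. *Generic* means outside a proper algebraic set.

**Theorem 4.1 (Generic features and linear voters).** *Let $d\ge2$, $n\ge n_0$, and $\lambda>0$, and let the features be generic. For every $1\le k<k_*$, there is a profile of linear voters, without majority ties, on which the degree-$k$ Copeland loss violates CC. On this profile at least $cn$ rivals score at least as high as the Condorcet winner. The number that it outscores obeys the upper bound of Theorem 3.1 with $p=\binom{d+k}{k}-1$. For $d=2$ and $k=k_*-2$, that number is $O(\sqrt n)$.*

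**Axiomatic implications.** As Anonymous (2026, Proposition C.4) notes, the quadratic $-\|\phi-\phi_i\|_2^2$ ranks $i$ first. For generic planar features, degree two therefore suffices to represent any winner. The Copeland loss needs degree $k_*\sim\sqrt{2n}$ to be sure of selecting it, even with linear voters.

## 5 Conclusion

For large candidate sets, majority labels deliver their axioms only at interpolation. Below it, the best Condorcet guarantee rises, collapses, and rises again as capacity grows.

These are worst-case results for one prompt and a penalty on scores. The adverse profiles may have many voters and cyclic majorities among the rivals, and our constants, including $n_0$, are very large. We have not determined the best constant in front of $n/g$. We have also not settled whether MC and CC force interpolation when $5\le n<n_0$ and at least two dimensions are missing.

## A Steering the Estimator

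The upper bounds start from a reward that is bad for a candidate $i$. We then build a tournament that $i$ wins and whose fit is close to that reward. This appendix supplies the tools.

### A.1 The optimality condition

Let $\mathcal W=\mathcal H\cap\mathcal S^\perp$, which has dimension $g-1$, and let $Q$ be the orthogonal projection onto it. Balanced weights have *centered scores* $b_i=\sum_{j\ne i}(q_{ij}-\tfrac12)$. We call such a vector $b\in\mathcal H$ *attainable*.

Put $\kappa=\lambda+n$, and call $u=\kappa r^{\mathcal S}$ the *fit*. Define
$$z_i(u)=\frac\lambda\kappa u_i+\frac12\sum_{j=1}^n\tanh\frac{u_i-u_j}{2\kappa}.$$
Then $\nabla F_{q,\lambda}(u/\kappa)=z(u)-b$, and $z$ maps $\mathcal H$ into $\mathcal H$. Hence
$$u\in\mathcal S\text{ is the fit}\quad\Longleftrightarrow\quad b-z(u)\in\mathcal W.\tag{A.1}$$

Let $\sigma$ be the logistic function and $C_0=1/\sigma'(10)>1000$. We use three properties of $z$.

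- **(Z1)** $z_i(u)-z_j(u)$ has the sign of $u_i-u_j$.
- **(Z2)** $z(0)=0$, and $\|z(u)-z(v)\|_\infty\le\|u-v\|_\infty$ on $\mathbb R^n$.
- **(Z3)** The Jacobian of $z$ is positive definite. If $\|u\|_\infty\le5n$, its restriction to $\mathcal H$ is at least $1/C_0$ times the identity.

For (Z1), one strictly increasing function sends each $u_i$ to $z_i(u)$. For (Z2), the Lipschitz constant is at most $(\lambda+n/2)/\kappa$. For (Z3), the Jacobian is
$$\frac1\kappa\Big(\lambda I_n+\sum_{i<j}\sigma'\Big(\frac{u_i-u_j}\kappa\Big)(e_i-e_j)(e_i-e_j)^\top\Big),$$
and $\sum_{i<j}(e_i-e_j)(e_i-e_j)^\top=nH$.

When $Q_{ii}>0$, put $w^i=Qe_i/Q_{ii}\in\mathcal W$. Then
$$w^i_i=1,\qquad\|w^i\|_2^2=1/Q_{ii}.\tag{A.2}$$
If $i$ maximizes $Q_{ii}$, then also $\|w^i\|_\infty=1$, because $Q_{ij}^2\le Q_{ii}Q_{jj}$.

### A.2 Attainable scores and rounding

**Lemma A.1.** *Let $b\in\mathcal H$, and let $E$ be a set of $s\le n/4$ candidates containing $i$. Suppose that $|b_i|\le(n-1)/2$, that $|b_j|\le n/2-s$ on $E\setminus\{i\}$, and that $|b_j|\le n/8$ off $E$. Then $b$ is attainable.*

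*Proof.* In centered form, the theorem of Moon (1963) says that $b\in\mathcal H$ is attainable exactly when every sum of $x$ coordinates has absolute value at most $x(n-x)/2$. By taking complements, it suffices to check $1\le x\le n/2$.

For $x\le s$, the $x$ largest absolute values sum to at most
$$\frac{n-1}2+(x-1)\Big(\frac n2-s\Big)=\frac{x(n-x)}2-(x-1)\Big(s-\frac{x+1}2\Big)\le\frac{x(n-x)}2.$$
For $x>s$, they sum to at most $s(n-s)/2+(x-s)n/8$. This is at most $x(n-x)/2$, since $n-x-s\ge n/4$. ∎

**Lemma A.2 (Steering).** *Let $u^0\in\mathcal S$ satisfy $\|u^0\|_\infty\le4n$, and let $b\in z(u^0)+\mathcal W$ be attainable. Fix a candidate $i$, and suppose that*
$$\delta:=C_0\big(n-1-2b_i+\sqrt p\big)<n.$$
*Then some tournament with Condorcet winner $i$ has a fit $u$ with $\|u-u^0\|_2\le\delta$.*

*Proof.* Take weights with scores $b$, and raise every $q_{ij}$ to $1$. The scores move by $n-1-2b_i$ in $\ell_1$, and hence by at most that much in $\ell_2$.

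Next vary the weights on the pairs not containing $i$, keeping the projection of the scores onto $\mathcal S$ fixed. This cuts a cube by $p$ linear equations. A vertex of the resulting nonempty polytope has at most $p$ fractional coordinates. Round these to $0$ or $1$, independently and without bias. The expected squared change of the scores is at most $p/2$. So some tournament with winner $i$ has scores $b'$ for which the projection of $b'-b$ onto $\mathcal S$ has norm at most $\delta/C_0$.

Let $u$ be its fit and $\Delta=u-u^0\in\mathcal S$. Integrating (Z3) along the segment from $u^0$ to $u$, and using (A.1), gives
$$\frac{\min\{\|\Delta\|_2,n\}\,\|\Delta\|_2}{C_0}\le\langle z(u)-z(u^0),\Delta\rangle=\langle b'-b,\Delta\rangle\le\frac{\delta\|\Delta\|_2}{C_0}.$$
Since $\delta<n$, it follows that $\|\Delta\|_2\le\delta$. ∎

## B Proofs of the Upper Bounds

For $\mathcal S\ne\mathcal H$, let $h=1/\max_iQ_{ii}$. Since $\operatorname{tr}Q=g-1$, we have $h\le n/(g-1)\le2n/g$.

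### B.1 A concentrated missing direction

**Proposition B.1.** *There is an absolute constant $C_1\ge1$ such that $B_\lambda(\mathcal S)\le g+C_1(h+\sqrt n)$ whenever $\mathcal S\ne\mathcal H$.*

*Proof.* Let $i$ maximize $Q_{ii}$, and put $w=w^i$. The set $E=\{j:|w_j|>1/8\}$ contains $i$, and its size $s$ is at most $64h$ by (A.2). Put $\rho=4C_0(2s+\sqrt n)$. It suffices to prove
$$B_\lambda(\mathcal S)\le g+s+C_0\rho .$$
This is trivial if $\rho>n/C_0$. So assume $\rho\le n/C_0$, which also gives $s\le n/4$.

*The target reward.* Let $u^0$ be a vertex of the polytope
$$\{u\in\mathcal S:\ u_j=0\text{ on }E,\quad -n/C_0\le u_j\le\rho\text{ for all }j\}.$$
The equations define a space of dimension at least $p-s$, so at least $p-s$ coordinates of $u^0$ equal one of the two bounds. The positive coordinates sum to at most $n\rho$, and $u^0$ is centered. Hence $\|u^0\|_1\le2n\rho$, and at most $C_0\rho$ coordinates equal the lower bound. All but $g+s+C_0\rho$ coordinates therefore equal $\rho$.

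*The scores.* On $E$, the vector $z(u^0)$ has a common value $\zeta$. From $\sum_ju^0_j=0$ and $|\tanh x-x|\le|x|^3/3$,
$$|\zeta|\le\frac{\sum_j|u^0_j|^3}{48\kappa^3}\le\frac{\rho}{24C_0^2}.$$
Put $b=z(u^0)+(n/2-s-|\zeta|)\,w$. On $E$ we have $|b_j|\le n/2-s$. Off $E$, (Z2) gives $|b_j|\le n/C_0+n/16\le n/8$. By Lemma A.1, $b$ is attainable.

Finally, $n-1-2b_i\le2s+4|\zeta|$. Lemma A.2 therefore applies with $\delta\le\rho/4+\rho/(6C_0)<\rho/2$. As $u^0_i=0$, every $j$ with $u^0_j=\rho$ strictly outscores the winner $i$ in the resulting fit. ∎

### B.2 Fewer than half the dimensions

We use the theorem of Ball (1993): a convex set in $\mathbb R^p$ has standard Gaussian surface area at most $4p^{1/4}$. Its inner parallel sets are convex too. Integrating over them shows that its points within distance $\xi$ of its complement have Gaussian measure at most $4p^{1/4}\xi$.

**Proposition B.2.** *For $0<\varepsilon<1/10$ there is $m_0$ such that $p\le(\frac12-2\varepsilon)n$ implies $B_\lambda(\mathcal S)\le(1+4\varepsilon)p+4m_0$.*

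*Proof.* Take $m_0$ large in terms of $\varepsilon$, and put $m=\max\{p,m_0\}$. We may assume $p\ge1$ and $n\ge4m_0$, so that $n\ge2m$. Implied constants depend only on $\varepsilon$.

Let $x_j$ be the projection of $e_j$ onto $\mathcal S$. Then $u_j=\langle u,x_j\rangle$ for $u\in\mathcal S$, and $\sum_j\|x_j\|_2^2=p$. Put $I=\{i:Q_{ii}\ge(1+\varepsilon)/2\}$. For $j\notin I$ we have $\|x_j\|_2^2=1-1/n-Q_{jj}\ge\frac12-\varepsilon$. Therefore
$$|I^c|\le\frac{2p}{1-2\varepsilon},\qquad|I|\ge2\varepsilon n\ge4\varepsilon m.$$

*Step 1: steering toward any small reward.* Fix $i\in I$ and $u^0\in\mathcal S$ with $\|u^0\|_\infty\le\varepsilon n/16$. By (A.2), $w=w^i$ satisfies $\sum_{j\ne i}w_j^2\le1-\varepsilon$. Thus $|w_j|\le1-\varepsilon/2$ for $j\ne i$, and $E=\{j:|w_j|>1/8\}$ has at most $65$ elements.

Choose $t$ so that $b=z(u^0)+tw$ has $b_i=(n-1)/2$. By (Z2), $|b_j|\le|w_j|n/2+\varepsilon n/8$. This is at most $n/2-\varepsilon n/8\le n/2-65$ on $E\setminus\{i\}$, and at most $n/8$ off $E$. Lemmas A.1 and A.2 give a tournament with winner $i$ whose fit is within $C_0\sqrt p$ of $u^0$.

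*Step 2: a random target.* Let $G$ be a standard Gaussian vector in $\mathcal S$. Since $\mathbb E\sum_jG_j^{20}=O(p)$, we have $\|G\|_\infty\le m^{1/10}$ with probability $1-O(1/m)$. On this event, apply Step 1 to $u^0=\varepsilon nG/(16m^{1/10})$ and undo the scaling. For each $i\in I$ we obtain a vector $G^i\in\mathcal S$, a positive multiple of the fit of a tournament with winner $i$, such that
$$\|G^i-G\|_2\le\xi:=\frac{16C_0m^{3/5}}{\varepsilon n}.$$

*Step 3: a random winner.* Independently of $G$, form $R\subseteq I$ by keeping each element independently with probability $m^{-9/10}$. Then $\xi\,\mathbb E|R|=O(m^{-3/10})$. Order $I$ by increasing $G_j$, breaking ties by index, and let $i_*$ be the first element of $R$ when $R\ne\emptyset$. Put
$$\ell=\lceil m^{19/20}\rceil\le|I|,\qquad D_i=\{j\in I:G^i_j<G^i_i\}.$$
We discard three further events.

1. For some $i\in R$, the vector $G$ lies in the convex cone $\{u\in\mathcal S:u_i\le u_j\ \forall j\in R\}$ and within $\xi$ of its complement. By Ball's theorem, this has probability at most $4p^{1/4}\xi\,\mathbb E|R|=O(m^{-1/20})$.
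2. The set $R$ misses the first $\ell$ elements of $I$, or it misses a set $D_i$ of size at least $\ell$ with $i$ among those elements. Given $G$, this has probability at most $(\ell+1)\exp(-m^{1/20})$.
3. At least $\ell$ pairs $(i,j)\in R\times I^c$ satisfy $|G_i-G_j|<\xi\|x_i-x_j\|_2$. Each pair does so with probability at most $\xi$, so the expected number is $O(m^{7/10})$. The event has probability $O(m^{-1/4})$.

For large $m_0$, the remaining outcomes have probability greater than $1/2$. Fix one of them. Excluding event 2 puts $i_*$ among the first $\ell$ elements of $I$. Excluding event 1 gives $R\cap D_{i_*}=\emptyset$, and then excluding event 2 gives $|D_{i_*}|<\ell$.

If $j\notin I$ has $G^{i_*}_j<G^{i_*}_{i_*}$ but $G_j\ge G_{i_*}$, then $(i_*,j)$ is a pair counted in event 3. So, with probability greater than $1/2$, the set $R$ is nonempty and
$$B_\lambda(\mathcal S)\le2\ell+\big|\{j\notin I:G_j<\min\nolimits_{i\in R}G_i\}\big|.$$

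*Step 4: symmetry.* The pair $(-G,R)$ has the same law as $(G,R)$. The same statement therefore holds for $\{j\notin I:G_j>\max_{i\in R}G_i\}$. Some outcome satisfies both statements, and the two sets are disjoint. Hence
$$B_\lambda(\mathcal S)\le2\ell+|I^c|/2\le\varepsilon m+(1+3\varepsilon)p\le(1+4\varepsilon)p+m_0.\qquad∎$$

**Proof of the upper bound in Theorem 3.1.** The case $g=1$ is trivial. Let $g\ge2$ and $\varepsilon<1/10$. Combine Proposition B.1 with $h\le2n/g$ and $C_1\sqrt n\le\varepsilon g+C_1^2n/(4\varepsilon g)$. This gives
$$B_\lambda(\mathcal S)\le(1+\varepsilon)g+O_\varepsilon(n/g).$$
If $p>(\frac12-2\varepsilon)n$, then $g\le(1+14\varepsilon)\min\{p,g\}$, and we use this bound. Otherwise we use Proposition B.2. Rescaling $\varepsilon$ finishes the proof. ∎

### B.3 Proof of Theorem 3.2

It remains to treat spaces whose missing directions are all spread out.

**Proposition B.3.** *Fix $K\ge1$, and let $n$ be large in terms of $K$. If $\mathcal S\ne\mathcal H$ and $h\ge n/K$, then $B_\lambda(\mathcal S)\le n-\lfloor n/(10^4K)\rfloor$.*

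*Proof.* Put $s=\lfloor n/(10^4K)\rfloor$. Let $i$ maximize $Q_{ii}$, and put $w=w^i$. Since $w$ is centered and $\|w\|_\infty=1$, at least $n/3$ candidates have $w_j\le1/2$. Let $J$ consist of $s-1$ of them.

On $[0,\infty)$, the function
$$f(a)=\frac{\lambda a}\kappa+\frac n2\tanh\frac a{2\kappa}$$
is increasing, concave, and $1$-Lipschitz, with $f(0)=0$. Also $f(4\kappa)\ge0.48\kappa$, so concavity gives $f(3.5n)\ge0.42n$. Choose $a<a'\le3.5n$ with $f(a)=0.4n$ and $f(a')=0.42n$. Then $a'-a\ge0.02n$.

Let $v=ae_i+a'\mathbf 1_J$, and let $u^0=Hv-Qv$ be its projection onto $\mathcal S$. Every entry of $Q$ has absolute value at most $K/n$, so
$$\|u^0-v\|_\infty\le(K+1)\|v\|_1/n\le7Ks.$$
As $v$ has $s$ nonzero entries, $|z_j(v)-f(v_j)|\le s$. By (Z2), $|z_j(u^0)-f(v_j)|\le8Ks\le0.001n$ for all $j$.

Choose $t$ so that $b=z(u^0)+tw$ has $b_i=(n-1)/2$. Then $0\le t\le0.101n$. On $J$ we get $0\le b_j\le0.421n+t/2\le0.48n$. Off $J\cup\{i\}$ we get $|b_j|\le0.102n$. Lemma A.1 applies with $E=J\cup\{i\}$.

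Lemma A.2 now gives a tournament with winner $i$ whose fit is within $C_0\sqrt n$ of $u^0$. For $j\in J$ we have $u^0_j-u^0_i\ge0.018n$. So, for large $n$, every member of $J$ outscores the winner. ∎

To prove Theorem 3.2, distinguish three cases.

- If $p\le n/3$, Proposition B.2 with $\varepsilon=1/12$ gives $B_\lambda(\mathcal S)\le4n/9+O(1)$.
- If $p>n/3$ and $h\le n/(10C_1)$, Proposition B.1 gives $B_\lambda(\mathcal S)\le2n/3+n/10+C_1\sqrt n$.
- Otherwise, Proposition B.3 applies with $K=10C_1$.

In each case $n-1-B_\lambda(\mathcal S)\ge cn$ for an absolute $c>0$ and all large $n$. The remark after Definition 2.1 supplies the profile. ∎

### B.4 Proofs of Proposition 3.1 and Corollary 3.3

We use one observation. Suppose that $w\in\mathcal H$ has $w_1>0$ and nonnegative partial sums $w_1+\dots+w_j$. Summation by parts gives
$$\langle w,v\rangle>0\quad\text{whenever }v_1>\dots>v_n.\tag{B.1}$$

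*Proof of Proposition 3.1.* Let $w$ span $\mathcal W$. Choose its scale and sign so that $\max w-\min w=1$ and $\max w+\min w\ge0$. Relabel so that $w_1=\max w$, $w_2=\min w$, and $w_3\ge\dots\ge w_n$. The partial sums are concave on $2\le j\le n$ and nonnegative at both ends, so (B.1) holds.

Let the voter submit $1\succ2\succ\dots\succ n$. By (A.1), the fit satisfies $z(u)=b-tw$ for some $t$. Hence
$$z_j(u)-z_{j+1}(u)=1-t(w_j-w_{j+1}).$$
If $0\le t<1$, then $u$ is strictly decreasing by (Z1), which contradicts $\langle w,u\rangle=0$.

Suppose $t<0$. The unrestricted fit $u^\star$ has $z(u^\star)=b$ and is strictly decreasing. Then $\langle z(u)-z(u^\star),u-u^\star\rangle=t\langle w,u^\star\rangle<0$, which contradicts (Z3).

Thus $t\ge1$, and so $u_1\le u_2$. ∎

*Proof of Corollary 3.3.* Sufficiency is Theorem 3.1 and Appendix A.2 of Anonymous (2026). For necessity, let $\mathcal S\ne\mathcal H$, and sort the candidates in decreasing order of some nonzero $w\in\mathcal W$. By (B.1), no vector of $\mathcal S$ induces this ranking. A single voter who submits it witnesses the failure of PO and PMC.

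For MC and CC, use Theorem 3.2 when $n\ge n_0$. When $n\le4$, either Proposition 3.1 applies, or $n\ge3$ and $p\le1$. In the latter case at most two candidates can ever be uniquely first. ∎

### B.5 Standard labels

A linear functional with distinct coefficients is maximized over the attainable scores only by the ranking that sorts those coefficients. The vertices of this polytope are therefore the score vectors of rankings. So the scores of any tournament are a rational average of score vectors of rankings, and hence are the standard scores of some profile. If $b_i=(n-1)/2$, every ballot of that profile ranks $i$ first. By (A.1), the profile and the tournament have the same fit.

## C Proofs of the Lower Bounds

We construct score spaces with the guarantees stated in Theorem 3.1. The Condorcet winner has the strictly largest score. So (A.1) and (Z1) show that
$$\text{the winner }i\text{ outscores }j\ne i\text{ whenever }e_i-e_j\in\mathcal S.\tag{C.1}$$

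### C.1 At least half the dimensions

Let $g\le n/2$. Partition the candidates into $g$ groups, each of size at least $\lfloor n/g\rfloor\ge2$. Let $\mathcal S$ consist of the vectors that sum to zero on every group. Its dimension is $n-g=p$.

By (C.1), the winner outscores the rest of its group, so its reward is positive. Each of the other $g-1$ groups has a member with nonpositive reward. Hence $B_\lambda(\mathcal S)\ge(\lfloor n/g\rfloor-1)+(g-1)$. ∎

### C.2 Fewer than half the dimensions

Let $1\le p<n/2$. Choose $p$ disjoint pairs $\{l,l'\}$, for $l=1,\dots,p$, and let $Z\ne\emptyset$ be the remaining candidates. We will give the members of each pair rewards of opposite signs and keep $Z$ near zero. The work lies in ruling out ties.

For $\alpha\in\mathbb R^p$, let $V$ have columns $v_l=\cos\alpha_l\,e_l+\sin\alpha_l\,e_{l'}$, and put $\mathcal S=\operatorname{col}(HV)$. The columns are independent and vanish on $Z$, so $\dim\mathcal S=p$. For a fixed tournament, the fit is $u=HV\theta$, where
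$$V^\top\big(z(HV\theta)-b\big)=0.\tag{C.2}$$
By (Z3) and the implicit function theorem, $\theta$ is real analytic in $\alpha$.

Let $\zeta$ be the common value of $z(u)$ on $Z$. By (Z1), $\langle v_l,z(u)-\zeta\mathbf 1\rangle$ has the sign of $\theta_l$. Hence
$$\operatorname{sgn}\theta_l=\operatorname{sgn}\langle v_l,b-\zeta\mathbf 1\rangle.\tag{C.3}$$
Call a tournament *active* if $b_j\ne0$ for some $j\notin Z$.

**Claim.** For an active tournament, no $\theta_l$ vanishes identically in $\alpha$.

Suppose $\theta_l\equiv0$. Then $u$ is the fit on the span of the other columns of $HV$, so $\zeta$ does not depend on $\alpha_l$. Taking $\alpha_l=0$ in (C.3) shows that $\zeta=b_l$ for all $\alpha$. If the angles make every column orthogonal to $b$, then $u=0$. Thus $\zeta\equiv0$.

Starting from those angles, rotate one column to $e_j$, where $j\notin Z$ and $b_j\ne0$. By (C.3), $u=\tau He_j$ with $\tau\ne0$. But then
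$$\zeta=-\frac{\lambda\tau}{n\kappa}-\frac12\tanh\frac\tau{2\kappa}\ne0.$$
This contradiction proves the claim.

*Active tournaments.* When every $\alpha_l=-\pi/4$, (C.1) shows that a winner outside $Z$ outscores its partner. There are finitely many tournaments, so this persists for nearby $\alpha$. A nonzero analytic function vanishes only on a null set. We can therefore fix a nearby $\alpha$ at which every $\theta_l$ is nonzero for every active tournament.

For such a tournament, $V\theta$ has one positive and one negative entry in each pair, and the winner's entry is nonnegative. So the winner outscores $p$ rivals.

*Inactive tournaments.* Here $b$ vanishes off $Z$, so the winner lies in $Z$ and $(n-1)/2$ is an integer. Thus $b$ is a nonzero integer vector. Choose a vector $\chi$ supported on $Z$ whose entries there are linearly independent over $\mathbb Q$. Then $\langle\chi,b\rangle\ne0$ for every such $b$.

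Replace $V$ by $V_t=V+t\chi a^\top$, where $a=V^\top HV\mathbf 1$. Equation (C.2) becomes $V_t^\top z(HV_t\theta)=t\langle\chi,b\rangle a$. At $t=0$ its solution is $\theta=0$. There the Jacobian of $z$ acts on $\mathcal H$ as the scalar $\mu=(\lambda+n/4)/\kappa$. Differentiating in $t$ gives
$$\theta=\frac{t\langle\chi,b\rangle}{\mu}\,\mathbf 1+O(t^2).$$
The entries of $V_t\theta$ on $Z$ are therefore $O(t^2)$, while each pair has a negative entry of order $t$. For small $t>0$, the winner again outscores $p$ rivals.

For small $t$, the dimension is still $p$, and the finitely many strict inequalities for active tournaments persist. Hence $B_\lambda(\operatorname{col}(HV_t))\ge p$. This completes the proof of Theorem 3.1. ∎

## D Proof of Theorem 4.1

For generic features with $d\ge2$, the differences $\phi_i-\phi_j$ of distinct unordered pairs are not parallel. McGarvey's construction can then be carried out with linear voters.

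For each arc $i\to j$ of a given tournament, choose $\theta$ orthogonal to $\phi_i-\phi_j$ and to the difference of no other pair. For small $t>0$, the two voters $\pm\theta+t(\phi_i-\phi_j)$ both prefer $i$ to $j$, and they disagree on every other pair. Taking these two voters for every arc produces exactly the given tournament.

Apply this to a tournament that attains $B_\lambda(\mathcal S_k)$. Generically, $\dim\mathcal S_k=\min\{n,\binom{d+k}k\}-1$ (Anonymous, 2026, Appendix C.1). Theorems 3.1 and 3.2 now give the first two claims.

For $d=2$ we have $\binom{k_*+1}2<n\le\binom{k_*+2}2$. At $k=k_*-2$, it follows that
$$k_*<g-1=n-\binom{k_*}2\le2k_*+1.$$
So $g=\Theta(\sqrt n)$, and Theorem 3.1 gives the bound $O(\sqrt n)$. ∎
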